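# Recovering curves with unknown covariance: the minimax regret from sparse to dense random designs

Claude

*Autonomous unpublished manuscript*

**Summary.** Each of $n$ independent centred random curves is observed with noise at $m\ge2$ uniformly distributed points. The regret of a recovery method is its excess risk over the best linear predictor that knows the covariance. For sub-Gaussian curves and errors, with known mean-square smoothness $\alpha>0$ and a mild pointwise regularity condition, we show that the minimax regret has exact order $\min\{m^{-\gamma},(nm^{\gamma})^{-\gamma}\}$, where $\gamma=2\alpha/(2\alpha+1)$. This holds for all $n$ and $m$, with no logarithmic loss, no eigengap condition and no knowledge of the eigenfunctions. A polynomial time estimator attains the rate. The proof transfers regret from Gaussian sequences to functional data by an inequality that is valid even for $m=2$. Under a known faster decay of the eigenvalues we determine, up to logarithms, how many curves are needed to match the oracle and the regret beyond that threshold.

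*Keywords*: Best linear predictor; Empirical Bayes regret; Functional data; Gaussian sequence model; Minimax rate; Stein estimation

## 1. Introduction

A basic task of functional data analysis is to recover random curves $f_1,\dots,f_n$ from

$$y_{ij}=f_i(x_{ij})+z_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

The $f_i$ are copies of a centred process $f$ with covariance $C$, the $x_{ij}$ are uniform on $[0,1]$, and the errors are identically distributed with mean 0 and variance $\sigma^2$. All these variables are independent. An oracle who knows $C$ and $\sigma^2$ uses the best linear predictor

$$\tilde f_i=CS_i^*(S_iCS_i^*+\sigma^2I)^{-1}y_i, \tag{2}$$

where $S_i$ evaluates a function at $x_{i1},\dots,x_{im}$. For Gaussian data this is the Bayes rule. The purpose of pooling curves is to imitate it.

Koudstaal and Yao (2018) studied this question through multiple Gaussian sequence models (GSMs). They showed that Stein estimation across curves matches the oracle when the coefficients are independent in a known basis. In other bases their benchmark is the best coordinatewise rule, and their passage to model (1) requires $m\to\infty$. They identified the unknown Karhunen–Loève basis as the obstacle, and asked whether pooling is necessary. Here we determine what an unknown covariance costs and how many curves must be pooled.

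The usual approach substitutes a smoothed covariance in predictor (2), following Yao *et al.* (2005). Gajardo *et al.* (2021) studied the resulting predictions as the design becomes dense, and Hörmann and Jammoul (2020) proved consistent recovery on a common grid. Sharp rate theory has concentrated on means, covariances and eigenfunctions; see Hall *et al.* (2006), Cai and Yuan (2010, 2011), Zhang and Wang (2016), Zhou *et al.* (2022) and Yan and Yao (2026). Those rates do not determine the regret. The inverse in (2) becomes ill conditioned as $m$ grows, and the regret can be far below the $n^{-1}$ floor of covariance estimation.

Related empirical Bayes results concern normal mean matrices (Efron and Morris, 1972; Matsuda, 2024), finitely many spikes (Dobriban *et al.*, 2020) and scalar observations (Polyanskiy and Wu, 2021). We know of no published minimax regret for model (1) that is sharp in both $n$ and $m$.

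This paper makes two contributions. The first is the rate

$$\min\{m^{-\gamma},\ (m^{-\gamma}/n)^{\gamma}\},\qquad \gamma=2\alpha/(2\alpha+1), \tag{3}$$

under conditions 1 and 2 below. One curve at noise level $1/m$ has minimax risk $m^{-\gamma}$. Dividing that risk by $n$ and applying the non-parametric exponent again gives the regret. In particular, the minimax regret is $o(m^{-\gamma})$ if and only if $n/m^{1/(2\alpha+1)}\to\infty$.

The second contribution is a non-asymptotic link between the two models. The regret of a working covariance in model (1) is bounded by its regret in a GSM, plus one term for the working noise variance. The GSM problem is convex, which makes the optimal rate computable.

Several tools are borrowed: unbiased risk estimation (Stein, 1981), separate estimation of the diagonal (Yao *et al.*, 2005), Schatten norm interpolation (Rohde and Tsybakov, 2011), the small-ball method (Koltchinskii and Mendelson, 2015) and the van Trees argument (Gill and Levit, 1995).

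Section 2 treats correlated GSMs and Section 3 treats functional data. Sections 4 and 5 give examples, further uses and limitations. All proofs are in Section 6.

## 2. Correlated Gaussian sequences and Stein estimation

### 2.1. Problem setting and objective

We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_p$ for Schatten norms and $|Z|_q=(E|Z|^q)^{1/q}$. The kernel of an operator $B$ is $B(x,x')$, and $(g\otimes g')h=\langle g',h\rangle g$.

Fix an integer $r\ge1$. For $k=1,2,4,\dots$, let $\mathcal V_k$ consist of the functions that are polynomials of degree less than $r$ on each of $k$ equal cells. Let $P_k$ be the orthogonal projection on $\mathcal V_k$, so that $P_k(x,x)\le r^2k$. Fix $0<\beta\le\alpha$ and $L\ge1$.

*Condition 1.* The process $f$ is jointly measurable, $\sup_xEf(x)^2\le L$ and, for $k=1,2,4,\dots$,

$$E\|f-P_kf\|^2\le Lk^{-2\alpha},\qquad \sup_xE\{f(x)-P_kf(x)\}^2\le Lk^{-2\beta}.$$

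*Condition 2.* We have $L^{-1}\le\sigma^2\le L$. For all $q\ge2$ and $g\in L^2$,

$$|\langle f,g\rangle|_q\le L\sqrt q\,|\langle f,g\rangle|_2,\qquad |z_{ij}|_q\le L\sqrt q .$$

*Remark 1.* The exponent $\beta$ may be arbitrarily small and does not affect the rate. The principal component scores need not be independent, and eigenvalues may be repeated or zero.

For any fixed $i$, the minimax regret is

$$\mathcal R(n,m)=\inf_{\hat f_i}\sup\big(E\|\hat f_i-f_i\|^2-E\|\tilde f_i-f_i\|^2\big).$$

The infimum is over all estimators based on all the data. The supremum is over all laws satisfying conditions 1 and 2. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,L,r$, and on $\eta$ in Section 3.3.

The GSM counterpart of model (1) is

$$Y_i=f_i+\sigma m^{-1/2}Z_i,\qquad i=1,\dots,n, \tag{4}$$

with independent Gaussian white noises $Z_i$ and known $\sigma$. In a fixed basis its effects are correlated across coordinates. Put $\tau=\sigma^2/m$ and $A=C+\tau I$. A symmetric filter $B$ has risk

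$$R(B)=\operatorname{tr}\{(I-B)C(I-B)\}+\tau\operatorname{tr}B^2 .$$

The oracle is $\tilde f_i=WY_i$ with $W=CA^{-1}$, and the regret of $B$ is

$$D(B)=R(B)-R(W)=\operatorname{tr}\{(B-W)A(B-W)\}. \tag{5}$$

### 2.2. Stein estimation over a convex set of filters

Until Section 3.3 set $\eta=\alpha$. Define

$$\rho=m^{-2\eta/(2\eta+1)},\qquad n_*=\rho^{-1/(2\alpha)} .$$

Thus for now $\rho=m^{-\gamma}$ and $n_*=m^{1/(2\alpha+1)}$. Let $d$ and $K$ be the largest powers of 2 not exceeding $m^{1/(2\eta+1)}$ and $(nm/d)^{1/(2\alpha+1)}$ respectively. For $n\ge n_*$,

$$d\le K,\qquad K/n\asymp(n_*/n)^\gamma,\qquad K^{-2\alpha}\asymp\frac{dK}{nm}\asymp(\rho/n)^\gamma. \tag{6}$$

At most of the order of $d$ components stand above the noise, and each will be learnt at resolution $K$.

Since $W\preceq C/\tau$, smoothness of the curves gives linear constraints on the filter. Let $\mathcal W$ be the set of symmetric operators $B$ on $\mathcal V_K$, extended by zero, such that $0\preceq B\preceq L(L+\tau)^{-1}I$ and, for all dyadic $k<K$,

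$$\tau\operatorname{tr}\{(I-P_k)B\}\le Lk^{-2\alpha},\qquad \tau\sup_x\{(I-P_k)B(I-P_k)\}(x,x)\le4Lk^{-2\beta}. \tag{7}$$

Split the curves into three folds of nearly equal size. Let $\hat C$ be the average of $P_KY_i\otimes P_KY_i-\tau P_K$ over the first fold. Define

$$\hat W\in\arg\min_{B\in\mathcal W}\big[\operatorname{tr}\{(I-B)\hat C(I-B)\}+\tau\operatorname{tr}B^2\big] \tag{8}$$

if $\hat C+\tau I\succeq0$, and $\hat W=0$ otherwise. Up to a constant, the criterion is Stein's unbiased estimate of $R(B)$.

Non-negativity of a polynomial on an interval is a semidefinite constraint, so (8) is a semidefinite programme of size polynomial in $K$. Solving it to accuracy $1/(nm)$ suffices below. We apply $\hat W$ to the third fold and then rotate the folds.

### 2.3. Minimax regret

**Lemma 1.** Assume conditions 1 and 2. There is a constant $c_*$ such that $ED(\hat W)\lesssim K^{-2\alpha}$ whenever $n\ge c_*n_*$.

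An unconstrained filter on $\mathcal V_K$ has of the order of $K^2$ parameters. Lemma 1 says that positivity and the trace constraints reduce the effective number to $dK$.

**Theorem 1.** In model (4), under conditions 1 and 2, $\mathcal R(n,m)$ has order (3) for all $n\ge1$ and $m\ge2$. The rate is attained by $\hat WY_i$ if $n\ge c_*n_*$, and by $P_dY_i$ otherwise.

## 3. Connection to functional data

### 3.1. A comparison inequality for regret

We return to model (1), where $\sigma^2$ is unknown and the oracle depends on each curve's design. For this model set $\tau=12r^2L/m$, and define $A$, $W$, $D$ and $\mathcal W$ with this value.

Take $B\in\mathcal W$ and a measurable function $\nu$ with values in $[1/(2L),2L]$. For a curve with data $y$, design $x_1,\dots,x_m$ and evaluation map $S$, set

$$\Gamma=\tau B(I-B)^{-1},\qquad N=\operatorname{diag}\{\nu(x_j)\},\qquad \hat f=\Gamma S^*(S\Gamma S^*+N)^{-1}y . \tag{9}$$

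**Theorem 2.** Assume condition 1 and $L^{-1}\le\sigma^2\le L$. For non-random $B$ and $\nu$ as above, uniformly in $K$ and $m\ge2$, the regret of predictor (9) satisfies

$$E\|\hat f-\tilde f\|^2\lesssim D(B)+\tau\int_0^1B(x,x)\{\nu(x)-\nu_B(x)\}^2\,dx, \tag{10}$$

where $\nu_B(x)=\sigma^2+\tau(W-B)(x,x)$.

Many weak components that are omitted from $\Gamma$ can together act as extra measurement noise. The function $\nu_B$ accounts for this.

### 3.2. Recovery from sparse to dense designs

Let $\phi(x)=P_K(x,\cdot)$. In programme (8), now take $\hat C$ to be the first-fold average of

$$\frac1{m(m-1)}\sum_{j\ne l}y_{ij}y_{il}\,\phi(x_{ij})\otimes\phi(x_{il}).$$

Lemma 1 is proved for this version too. Let $\check C$ be the same statistic on the second fold.

Let $P'$ project on piecewise polynomials of degree less than $2r$ on $K$ cells. Let $\hat\mu(x)$ be the second-fold average of $m^{-1}\sum_jy_{ij}^2P'(x,x_{ij})$, and put

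$$\check\nu(x)=\hat\mu(x)-\{(\check C+\tau I)\hat W\}(x,x). \tag{11}$$

If $n\ge c_*n_*$, recover the third fold by predictor (9), with $B=\hat W$ and with $\nu$ equal to $\check\nu$ truncated to $[1/(2L),2L]$. Then rotate the folds. If $n<c_*n_*$, use $\hat f_i=m^{-1}\sum_jy_{ij}P_d(x_{ij},\cdot)$.

**Theorem 3.** In model (1), under conditions 1 and 2, for all $n\ge1$ and $m\ge2$,

$$\mathcal R(n,m)\asymp\min\{m^{-\gamma},(nm^\gamma)^{-\gamma}\}.$$

The polynomial time estimator above attains the upper bound. The lower bound holds already for Gaussian curves, standard Gaussian errors and $\beta=\alpha$.

The same estimator recovers all curves simultaneously, in the conditional sense of Koudstaal and Yao (2018).

**Corollary 1.** Under the assumptions of theorem 3,

$$E\max_{i\le n}E\big(\|\hat f_i-\tilde f_i\|^2\mid f_i\big)\lesssim\log(2n)\min\{m^{-\gamma},(nm^\gamma)^{-\gamma}\}.$$

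*Remark 2.* Mean estimation changes regime at $m\asymp n^{1/(2\alpha)}$ (Cai and Yuan, 2011). The regret has no transition there. It continues to decrease with $m$, and is $o(n^{-1})$ once $m\gg n^{(2\alpha+1)/(4\alpha^2)}$. Its only transition is at $m\asymp n^{2\alpha+1}$, beyond which pooling no longer improves its order.

### 3.3. Extension to faster decay

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $C$ may decay faster than smoothness requires. Let $\eta\ge\alpha$ be known, and define $\rho$, $n_*$, $d$ and $K$ with this $\eta$.

*Condition 3.* $\sum_{j>k}\lambda_j\le Lk^{-2\eta}$ for all $k\ge1$.

Here $\rho$ is the order of the worst-case oracle risk in model (4).

**Theorem 4.** Consider model (1) or (4) under conditions 1–3, with $m\ge2$.

(a) For every $n$, the minimax regret is at least a constant times $\min\{\rho,(\rho/n)^\gamma\}$.

(b) If $n\ge3$ and $n\ge c\,n_*(\log n)^{8/\gamma}$ for a sufficiently large constant $c$, a polynomial time estimator has regret $\lesssim(\rho/n)^\gamma(\log n)^8$.

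Thus, up to logarithms, $n_*=\rho^{-1/(2\alpha)}$ curves are necessary and sufficient for regret $o(\rho)$. This is also the number of fixed basis functions that condition 1 requires for approximating a curve to accuracy $\rho$.

## 4. Examples

### 4.1. Mean-square Hölder processes

Suppose that $f$ is Hölder of order $\alpha$ as a map from $[0,1]$ into square integrable random variables. For $r\ge\alpha$, Taylor's formula gives condition 1 with $\beta=\alpha$.

By convexity of the matrix inverse, the risk of predictor (2) is at least $\sum_k\lambda_k\sigma^2/(m\lambda_k+\sigma^2)$; see Opper and Vivarelli (1999). If condition 2 holds and $\lambda_k\gtrsim k^{-(2\alpha+1)}$, theorem 3 therefore gives

$$\frac{E\|\hat f_i-f_i\|^2}{E\|\tilde f_i-f_i\|^2}=1+O\big\{(m^{1/(2\alpha+1)}/n)^\gamma\big\}.$$

Brownian motion has $\alpha=\frac12$. The minimax regret over this class is $\min(m^{-1/2},n^{-1/2}m^{-1/4})$, and the threshold is $n\asymp\sqrt m$.

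### 4.2. Sobolev sample paths

Suppose that $E\|f\|_{H^\alpha}^2$ is bounded, with $\frac12<\alpha\le r$. Standard approximation bounds give condition 1 with $\beta=\alpha-\frac12$. Under condition 2, two points per curve already give regret $O(n^{-2\alpha/(2\alpha+1)})$. This is a univariate rate with no logarithm, although the unknown covariance is bivariate.

## 5. Potential application to other statistical problems

By Parseval's identity, the regret of our estimator is the total squared difference between its scores and the oracle scores, in any orthonormal basis. Theorem 3 therefore also controls any fixed Lipschitz function of the recovered curve, such as a regression index or a discriminant score.

Some questions remain. The estimator uses the constants of the class, and we have not proved adaptation to them. Unknown means and non-uniform or common designs are not covered. For $\eta>\alpha$, theorem 4 leaves a logarithmic gap and gives no matching upper bound below the threshold.

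## 6. Supplementary material

### 6.1. Preliminaries

Put $C_k=P_kCP_k$. By condition 1, $C_k(x,x')\to C(x,x')$ uniformly. We define the kernel of $W$ by

$$\tau W(x,x')=C(x,x')-\langle C(x,\cdot),A^{-1}C(x',\cdot)\rangle,$$

which is continuous under this convergence. Hence the kernel identities and inequalities below may be checked for finite matrices on $\mathcal V_k$ and passed to the limit. By Fatou's lemma, condition 2 extends to finite linear combinations of point values of $f$.

We use the matrix Rosenthal inequality, obtained from Mackey *et al.* (2014), corollary 7.4, by dilation and centring. For independent random matrices $Z_i$ of a common shape and $p\in\{4,8,\dots\}$,

$$\Big\{E\Big\|\sum(Z_i-EZ_i)\Big\|_p^p\Big\}^{1/p}\le4p\max\Big[\Big\|\Big(\sum EZ_iZ_i^*\Big)^{1/2}\Big\|_p,\ \Big\|\Big(\sum EZ_i^*Z_i\Big)^{1/2}\Big\|_p,\ \Big(\sum E\|Z_i\|_p^p\Big)^{1/p}\Big]. \tag{12}$$

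This includes vectors and scalars. Each fold has size of order $n$, and we absorb the ratio in constants.

On $\mathcal V_K$ write

$$\Delta=\hat C-C_K,\qquad A_K=C_K+\tau I,\qquad W_K=C_KA_K^{-1},\qquad V=I-W_K=\tau A_K^{-1}.$$

**Lemma 2.** In either model, assume conditions 1 and 2 and $n\ge c_*n_*$, with $c_*$ sufficiently large.

(a) For $g,g'\in\mathcal V_K$, $E\langle g,\Delta g'\rangle^2\lesssim\langle g,A_Kg\rangle\langle g',A_Kg'\rangle/n$.

(b) Let $T_1,T_2$ map $\mathcal V_K$ into spaces of dimensions $k_1\le k_2\le rK$. Suppose that $T_jA_KT_j^*\preceq I$ and $\sup_x\|T_j\phi(x)\|^2\lesssim k_jm^2$. Then, for $p\in\{4,8,\dots\}$,

$$(E\|T_1\Delta T_2^*\|_p^p)^{1/p}\lesssim p^4k_1^{1/p}(k_2/n)^{1/2}.$$

(c) For a constant $c>0$, $\hat C+\tau I\succeq cA_K$ with probability $1-O(K^{-2\alpha})$.

*Proof.* In model (1), divide a curve's points into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $U$ and $U'$ be the averages of $y_j\phi(x_j)$ over the two groups. Averaging $U\otimes U'$ over all such divisions gives that curve's summand in $\hat C$.

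In model (4), take $U,U'=P_K(Y\pm\tau^{1/2}Z')$ with an independent white noise $Z'$. The summand is then $E(U\otimes U'\mid Y)$.

By Jensen's inequality it suffices to prove (a) and (b) for the sample mean of $U\otimes U'$. Given $f$, the two vectors are independent with mean $P_Kf$, and

$$E(\langle g,U\rangle^2\mid f)\le\langle g,f\rangle^2+3m^{-1}\int g^2(f^2+\sigma^2).$$

By Minkowski's inequality, the right-hand side has $L^2$-norm $\lesssim\langle g,A_Kg\rangle$. The same holds for $U'$. Hence

$$E\langle g,U\rangle^2\langle g',U'\rangle^2\lesssim\langle g,A_Kg\rangle\langle g',A_Kg'\rangle, \tag{13}$$

which proves (a).

For (b), let $Z=T_1U\otimes T_2U'$. Inequality (13) gives $\|EZZ^*\|\lesssim k_2$ and $\|EZ^*Z\|\lesssim k_1$. For either operator, dropping the subscript, $\int\|T\phi\|^2\le k/\tau$. Therefore

$$\Big(m^{1-q}\int\|T\phi\|^q\Big)^{1/q}\lesssim\{m^{1-q}\,km\,(km^2)^{q/2-1}\}^{1/q}=\sqrt k .$$

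Apply (12) conditionally on $f$, with exponent $q=2p$, and then use condition 2. Together with $\big|\|TP_Kf\|\big|_q\lesssim\sqrt{qk}$, this gives $\big|\|TU\|\big|_{2p}\lesssim p^{3/2}\sqrt k$. The same bound holds for $U'$, and follows from Gaussian moments in model (4).

Thus $\big|\|Z\|_p\big|_p\lesssim p^3\sqrt{k_1k_2}$. Another application of (12) bounds the quantity in (b) by a constant times

$$p\big\{k_1^{1/p}(k_2/n)^{1/2}+p^3n^{1/p-1}(k_1k_2)^{1/2}\big\}.$$

Since $k_1\lesssim n$, (b) follows.

For (c) in model (1), let $\bar U_i=m^{-1}\sum_jy_{ij}\phi(x_{ij})$, and let $M$ be the average of all $y_{ij}^2\phi(x_{ij})\otimes\phi(x_{ij})$ in the fold. Then

$$\hat C=\frac m{m-1}\operatorname{ave}_i(\bar U_i\otimes\bar U_i)-\frac M{m-1}.$$

For a cell $J$, put $t_{iJ}=(K/m)\sum_jy_{ij}^2\mathbf 1(x_{ij}\in J)$. Since $M$ is block diagonal, $\|M\|\le r^2\max_J\operatorname{ave}_it_{iJ}$. Conditioning on the design and using binomial moments gives, for each fixed $p$,

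$$Et_{iJ}\le2L,\qquad Et_{iJ}^p\lesssim(1+K/m)^{p-1}. \tag{14}$$

By (12) and a union bound,

$$\Pr(\|M\|>3r^2L)\lesssim K\{(1+K/m)/n\}^{p/2}.$$

By (6), $(1+K/m)/n\lesssim K^{-1}+K^{-2\alpha}$. A large fixed $p$ therefore makes this probability $O(K^{-2\alpha})$. Off this event,

$$\hat C+\tau I\succeq\operatorname{ave}_i(\bar U_i\otimes\bar U_i)+\tau I/2 .$$

Take a unit vector $g$ and write $s^2=\langle g,Cg\rangle$. If $s^2\le c'\tau$ for a large constant $c'$, the term $\tau/2$ gives the required bound.

Otherwise, the Paley–Zygmund inequality gives $\Pr(|\langle f,g\rangle|\ge s/2)\ge p_0$ for a constant $p_0>0$. Also $E\langle\bar U-f,g\rangle^2\le2L/m$. For large $c'$, Chebyshev's inequality then gives $\Pr(|\langle\bar U,g\rangle|\ge s/4)\ge p_0/2$.

Complements of slabs in $\mathcal V_K$ have Vapnik–Chervonenkis dimension $O(K)$. When $n/K$ is large, all their empirical frequencies are within $p_0/4$ of their probabilities, except with probability $e^{-cn}\lesssim K^{-2\alpha}$. This proves (c) in model (1). In model (4) the same argument applies directly to $\langle Y,g\rangle$, whose variance is $\langle g,A_Kg\rangle$. ∎

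### 6.2. Proof of lemma 1

*Step 1: truncation.* Write $f'=P_Kf$ and $f''=f-f'$. Then $C-C_K=E(f''\otimes f)+E(f'\otimes f'')$, and the resolvent identity gives

$$D(W_K)=\tau^2\|(C_K+\tau I)^{-1}(C-C_K)A^{-1/2}\|_2^2 .$$

For random elements $u$ and $v$, Bessel's inequality gives $\|E(u\otimes v)\|_2^2\le E\|u\|^2\,\|E(v\otimes v)\|$. Use it with $v=A^{-1/2}f$ for the first term, and with $v=\tau^{1/2}(C_K+\tau I)^{-1}f'$ for the adjoint of the second. This yields

$$D(W_K)\le4E\|f''\|^2\le4LK^{-2\alpha}.$$

Put $H=\hat W-W_K$ and $D_K=\operatorname{tr}(HA_KH)$. Since $W_K$ minimizes $R$ among filters on $\mathcal V_K$, we have $D(\hat W)=D(W_K)+D_K$. It remains to bound $ED_K$.

*Step 2: the basic inequality.* Condition 1 and $W_K\preceq C_K/\tau$ show that $W_K\in\mathcal W$. Every $B\in\mathcal W$ has $\operatorname{tr}B\le rd+Ld^{-2\alpha}/\tau\lesssim d$. In particular $D_K\lesssim1$ always, so the exceptional event of lemma 2(c) contributes $O(K^{-2\alpha})$.

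Off that event, comparing $\hat W$ with $W_K$ in (8) gives

$$cD_K\le2\operatorname{tr}(H\Delta V)\le2D_K^{1/2}\,\Xi_0+2\operatorname{tr}(HG), \tag{15}$$

where $\Xi_0=\|A_K^{-1/2}W_K\Delta V\|_2$ and $G=V\Delta V$. Set $\varepsilon=dK/n$, so that $\tau\varepsilon\asymp K^{-2\alpha}$. By lemma 2(a),

$$E\Xi_0^2\lesssim\operatorname{tr}(W_K^2)\operatorname{tr}(VA_KV)/n\lesssim\tau\varepsilon . \tag{16}$$

*Step 3: summation over scales.* Let $Q_d=P_d$ and $Q_k=P_k-P_{k/2}$ for $k=2d,\dots,K$. For $d\le k\le l\le K$, put $u=k/d\ge1$ and $v=l/K\le1$. By (6) and (7), every $B\in\mathcal W$ satisfies

$$\operatorname{tr}(Q_kB)\lesssim du^{-2\alpha},\qquad\operatorname{tr}(Q_lB)\lesssim\varepsilon v^{-2\alpha}.$$

Positivity gives $\|Q_kBQ_l\|_1^2\le\operatorname{tr}(Q_kB)\operatorname{tr}(Q_lB)$. Hence

$$\|Q_kHQ_l\|_1\lesssim(d\varepsilon)^{1/2}(uv)^{-\alpha}.$$

Choose $\theta\in(0,1)$ with $\theta/2<\alpha(1-\theta)<1/2$. Any $\theta$ slightly below $\gamma$ will do. Put $s=2/\theta$.

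The operators $\tau^{-1/2}Q_kV$ satisfy the assumptions of lemma 2(b). Indeed $VA_KV\preceq\tau I$, and

$$\|Q_kV\phi(x)\|^2\le2P_k(x,x)+2W_K(x,x)\lesssim k+m .$$

Using that lemma with a fixed $p\ge s$, and Hölder's inequality for singular values,

$$\big|\,\|Q_kGQ_l\|_s\big|_2\lesssim\tau k^{\theta/2}(l/n)^{1/2}=\tau(du)^{\theta/2}(\varepsilon v/d)^{1/2}.$$

By duality and interpolation of Schatten norms, the contribution of block $(k,l)$ to $\operatorname{tr}(HG)$ is at most

$$\|H\|_2^\theta\,\|Q_kHQ_l\|_1^{1-\theta}\,\|Q_kGQ_l\|_s .$$

Thus $|\operatorname{tr}(HG)|\le\|H\|_2^\theta\,\Xi_1$ for a random variable $\Xi_1$ with

$$|\Xi_1|_2\lesssim\tau\varepsilon^{1-\theta/2}\sum_{u\ge1}u^{\theta/2-\alpha(1-\theta)}\sum_{v\le1}v^{1/2-\alpha(1-\theta)}\lesssim\tau\varepsilon^{1-\theta/2}.$$

Both sums are dyadic, and they converge by the choice of $\theta$.

Since $\tau\|H\|_2^2\le D_K$, inequality (15) gives

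$$D_K\lesssim\Xi_0^2+(\tau^{-\theta/2}\Xi_1)^{2/(2-\theta)}.$$

The right-hand side has expectation $O(\tau\varepsilon)$. ∎

### 6.3. Proof of theorem 2

Given the design, $\hat f$ is linear in $y$. Its regret therefore equals $E\|\hat f-\tilde f\|^2$ by orthogonality. Write $\hat f=Fy$ and $\Psi=(I-FS)\Gamma$. Standard matrix identities give

$$F=\Psi S^*N^{-1},\qquad FNF^*\preceq\Psi,$$

$$\Psi=\tau B^{1/2}\big(I-B+\tau B^{1/2}S^*N^{-1}SB^{1/2}\big)^{-1}B^{1/2}.$$

Let $\kappa$ be the norm of the inverse in the last display. With $e_j$ the $j$th coordinate vector,

$$\Psi\preceq\kappa\tau B,\qquad\|F\|^2\lesssim\kappa\tau,\qquad\|Fe_j\|^2\lesssim\kappa^2\tau^2B(x_j,x_j). \tag{17}$$

*Step 1: control of $\kappa$.* We claim that

$$E(\kappa^2\mid x_j,x_l)\lesssim1\quad\text{for all }j,l. \tag{18}$$

Always $\kappa\le(L+\tau)/\tau\lesssim m$, which settles $m\le3$. By (7), $B(x,x)\lesssim k+mk^{-2\beta}$ for every dyadic $k$. Hence

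$$\ell:=\sup_xB(x,x)\lesssim m^{1/(2\beta+1)} .$$

Let $J$ be the average of $Z(x)=B^{1/2}\phi(x)\otimes B^{1/2}\phi(x)$ over $m-2$ design points other than $x_j$ and $x_l$. We have $EZ=B$, $EZ^2\preceq\ell B$ and $\operatorname{tr}B\le\ell$. By (12), for a large fixed $p$,

$$E\|J-B\|_p^p\lesssim\ell(\ell/m)^{p/2}\lesssim m^{-2}.$$

If $\|J-B\|\le\frac12$, then $I-B+J\succeq I/2$. In that case $\kappa\lesssim1$, because $\tau(m-2)/(2L)\gtrsim1$. The other case has probability $O(m^{-2})$, which proves (18).

*Step 2: an exact identity.* In this proof let $H=W-B$ and $a=(SCS^*+\sigma^2I)^{-1}y$, so that $\tilde f=CS^*a$. Substituting $y=(SCS^*+\sigma^2I)a$ in $\hat f=Fy$ gives

$$\tilde f-\hat f=(I-FS)(C-\Gamma)S^*a-F(\sigma^2I-N)a .$$

The resolvent identity gives $C-\Gamma=\tau^{-1}(\Gamma+\tau I)H(C+\tau I)$. Consequently

$$\tilde f-\hat f=(I+\Psi/\tau)(H\tilde f+\tau HS^*a)-F\big[SH\tilde f+\tau H^\circ a+\operatorname{diag}\{(\nu_B-\nu)(x_j)\}a\big], \tag{19}$$

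where $H^\circ$ is the matrix $\{H(x_j,x_l)\}$ with its diagonal set to zero.

*Step 3: second moments.* Given the design, $\operatorname{cov}(\tilde f)\preceq C$ and $\operatorname{cov}(a)\preceq\sigma^{-2}I$. By (17), the conditional mean square of (19) is at most a constant times

$$\begin{aligned}&(1+\kappa^2)\Big\{\operatorname{tr}(HCH)+\tau^2\sum_j\|H(x_j,\cdot)\|^2\Big\}\\&\quad+\kappa\tau\Big\{\sum_j(HCH)(x_j,x_j)+\tau^2\sum_{j\ne l}H(x_j,x_l)^2\Big\}\\&\quad+\kappa^2\tau^2\sum_jB(x_j,x_j)(\nu_B-\nu)^2(x_j).\end{aligned}$$

Apart from $\kappa$, each summand involves at most two design points. Take expectations using (18) and $\tau m\asymp1$. Since $D(B)=\operatorname{tr}(HCH)+\tau\|H\|_2^2$, we obtain (10). ∎

### 6.4. Upper bounds in theorems 1 and 3, and corollary 1

If $n<c_*n_*$, the single-curve estimators have risk $\lesssim d/m+d^{-2\alpha}\lesssim m^{-\gamma}$, which suffices. For larger $n$, the upper bound in theorem 1 is lemma 1.

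For theorem 3 we must also bound the integral in (10). Condition on the first fold and put

$$B=\hat W,\qquad H=W-B,\qquad h(x)=(HAH)(x,x).$$

Then $\int h=D(B)$. Since $WAW\preceq C$, we also have $(BAB)(x,x)\le2L+2h(x)$.

The identity $\tau W=C-CW$ shows that

$$\begin{aligned}\check\nu(x)-\nu_B(x)={}&\{\hat\mu(x)-\sigma^2-C(x,x)\}-\{(\check C-C_K)B\}(x,x)\\&+\{(C-C_K)B\}(x,x)+(CH)(x,x).\end{aligned}$$

We bound the four terms in turn.

1. By (14), $\hat\mu(x)$ has variance $\lesssim(1+K/m)/n\lesssim K/n$, uniformly in $x$. The function $\sigma^2+C_K(x,x)$ lies in the range of $P'$. Hence the integrated squared bias is at most $\int\{C(x,x)-C_K(x,x)\}^2dx\lesssim K^{-2\alpha}$.
2. By lemma 2(a), the second term has mean square $\lesssim(K/n)\{1+h(x)\}$.
3. The third term equals $E\{f''(x)\,Bf(x)\}$. Its square is $\lesssim Ef''(x)^2+h(x)$.
4. The square of the fourth term is at most $Lh(x)$.

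Now $\tau B(x,x)\lesssim1$, $\operatorname{tr}B\lesssim d$ and $K\lesssim n$. Therefore

$$\tau\int B(x,x)E(\check\nu-\nu_B)^2(x)\,dx\lesssim\tau dK/n+K^{-2\alpha}+D(B). \tag{20}$$

Truncation increases the error at $x$ by at most the distance of $\nu_B(x)$ from $[1/(2L),2L]$. This distance is at most $\{\tau|H(x,x)|-1/(2L)\}_+$.

Choose a constant dyadic $k$ with $4Lk^{-2\beta}\le1/(2L)$. By condition 1 and (7),

$$\tau\big|\{(I-P_k)H(I-P_k)\}(x,x)\big|\le1/(2L).$$

The distance is therefore at most $\tau|(P_kH+HP_k-P_kHP_k)(x,x)|$. By the Cauchy–Schwarz inequality, its square has integral $\lesssim\tau^2k\|H\|_2^2\lesssim D(B)$.

Theorem 2, inequality (20) and lemma 1 now give regret $O(K^{-2\alpha})$. By (6), this is the required rate.

For corollary 1, let $q_i=E(\|\hat f_i-\tilde f_i\|^2\mid f_i)$. Given the design and the other curves, the difference $\hat f_i-\tilde f_i$ is linear in $y_i$. Hence $q_i$ is a non-negative constant plus a mixture of squared linear combinations of point values of $f_i$. Condition 2 and Minkowski's inequality give $|q_i|_p\lesssim pEq_i$. Use $E\max_iq_i\le n^{1/p}\max_i|q_i|_p$ with $p=2\log(2n)$. ∎

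### 6.5. Lower bounds in theorems 1, 3 and 4

We treat every $\eta\ge\alpha$, with Gaussian curves and standard Gaussian errors. Extra curves can be ignored, so it suffices to prove the bound $dK/(nm)$ for $n\ge n_*$. Note that $n_*\ge d$.

*Step 1: the family.* Choose unit functions $e_1,\dots,e_d\in\mathcal V_{2d}\ominus\mathcal V_d$, one supported on each of $d$ equal cells. Similarly choose $\psi_1,\dots,\psi_{2K}\in\mathcal V_{4K}\ominus\mathcal V_{2K}$. Together they are orthonormal, with $e_k^2\lesssim d$ and $\psi_j^2\lesssim K$. Let

$$f=\sum_{k=1}^d\xi_k\Big(a_0e_k+\sum_{j=1}^{2K}b_{kj}\psi_j\Big),\qquad\xi\sim N(0,I_d),\qquad|b_{kj}|\le b_0,$$

where $a_0^2=c_0/m$ and $b_0^2=c_1/(nm)$.

The two parts of $f$ have pointwise variances $\lesssim c_0d/m\le c_0d^{-2\eta}$ and $\lesssim c_1dK/(nm)\le c_1K^{-2\alpha}$. The covariance has rank $d$, and $K\lesssim n$ gives $\sup_xC(x,x)\lesssim(c_0+c_1)d/m$. Thus conditions 1–3 hold with $\beta=\alpha$ when $c_0$ and $c_1$ are small. Fix $c_0$; we may reduce $c_1$ later.

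Give the $b_{kj}$ independent densities $b_0^{-1}\cos^2\{\pi b/(2b_0)\}$ on $[-b_0,b_0]$. Each has Fisher information $\pi^2/b_0^2$.

Let $f$ now be the target curve. Since $\tilde f=E(f\mid b,\text{data})$, every estimator has average regret $E\|\hat f-\tilde f\|^2$. We may assume that this is finite.

*Step 2: a test variable.* From the target curve's data form

$$g_k=(a_0m)^{-1}\sum_ly_le_k(x_l).$$

Then $E(g_k\mid b,\xi)=\xi_k$ and $\|E(gg^{\mathsf T}\mid b)\|\lesssim1$.

Let $s_{kj}$ be the derivative with respect to $b_{kj}$ of the log joint density of $b$ and all the data. Put

$$T_j=\sum_kg_ks_{kj}=T_j^{\rm prior}+T_j^{\rm other}+T_j^{\rm own}.$$

The three terms come from the prior, the other curves and the target curve.

One curve's score vector for $(b_{kj})_{k\le d}$ is $E(\xi\zeta_j\mid b,\text{its data})$, where $\zeta_j=\sum_lz_l\psi_j(x_l)$. It is centred, with covariance at most $mI$. Hence

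$$E(T_j^{\rm prior})^2\lesssim d/b_0^2,\qquad E(T_j^{\rm other})^2\lesssim nmd .$$

Given $b$ and the design, $(g,\xi,\zeta_j)$ is centred Gaussian. Jensen's and Hölder's inequalities therefore give

$$E(T_j^{\rm own})^2\lesssim d\,E\Big\{E(\|g\|^2\mid b,\text{design})\sum_l\psi_j(x_l)^2\Big\}.$$

If $N_k$ points fall in the cell of $e_k$, then

$$E(g_k^2\mid b,\text{design})\lesssim dN_k/m+(dN_k/m)^2.$$

Since $d\le m$, the right-hand side has bounded mean given any one design point. It follows that $E(T_j^{\rm own})^2\lesssim d^2m$. Combining the three bounds and using $n\ge d$,

$$ET_j^2\lesssim d/b_0^2 . \tag{21}$$

*Step 3: integration by parts.* The prior density vanishes at the boundary, so $E\langle\hat f,\psi_j\rangle T_j=0$. Since $T_j$ is a function of $b$ and the data,

$$E\langle\tilde f,\psi_j\rangle T_j=E\langle f,\psi_j\rangle T_j .$$

The other curves contribute zero to the right-hand side. The prior contributes $-d$, because $E(\langle f,\psi_j\rangle g_k\mid b)=b_{kj}$. The target curve contributes, in absolute value, at most a constant times

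$$(db_0^2)^{1/2}(d^2m)^{1/2}=d\,(c_1d/n)^{1/2}.$$

For small $c_1$ this contribution is at most $d/2$. Hence $|E\langle\hat f-\tilde f,\psi_j\rangle T_j|\ge d/2$.

By (21) and the Cauchy–Schwarz inequality, $E\langle\hat f-\tilde f,\psi_j\rangle^2\gtrsim db_0^2$. Summing over $j$ gives regret $\gtrsim dK/(nm)$.

In model (4), take $g_k=\langle Y,e_k\rangle/a_0$ and $\zeta_j=m^{1/2}\langle Z,\psi_j\rangle$. All the same identities and bounds hold, with no conditioning on a design. ∎

### 6.6. Proof of theorem 4(b)

For dyadic $l\le K$, put

$$v=l/K,\qquad k_l=\lceil dv^{-\gamma}\rceil,\qquad\delta_l=\Lambda(l/n)^{1/2},$$

where $\Lambda=c_2(\log n)^4$ for a large constant $c_2$. By (6) and the assumption on $n$, we have $\delta_K\le\frac12$.

Let $\Pi_l$ project on the $k_l$ leading eigenvectors of $P_l\hat CP_l$ in $\mathcal V_l$, with $\Pi_l=P_l$ if $k_l\ge rl$. Add to programme (8) the linear constraints

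$$\operatorname{tr}\{(P_l-\Pi_l)B\}\le t_l:=Lk_l^{-2\eta}/\tau+4k_l\delta_l . \tag{22}$$

The case $l=K$ ensures that $\operatorname{tr}\hat W\lesssim d$. Condition 3 gives $\operatorname{tr}W_K\lesssim d$, so (16) still holds.

Let $A_l=C_l+\tau I$ on $\mathcal V_l$, and recall that $G=V\Delta V$. Apply lemma 2(b) and Markov's inequality with $p$ the least multiple of 4 above $(2\alpha+2)\log n$. With probability $1-O(K^{-2\alpha})$, for all $l$,

$$\|A_l^{-1/2}P_l\Delta P_lA_l^{-1/2}\|\le\delta_l,\qquad\|P_lGP_l\|\le\tau\delta_l .$$

The exceptional event is handled as in Section 6.2, so we assume these bounds.

First we check that $W_K$ satisfies (22). On $\mathcal V_l$, the operator $F_l=I-\tau A_l^{-1}$ is within $2\delta_l$ in norm of $I-\tau(P_l\hat CP_l+\tau I)^{-1}$. The projection $\Pi_l$ is a leading eigenprojection of the latter. Ky Fan's maximum principle and eigenvalue interlacing give

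$$\operatorname{tr}\{(P_l-\Pi_l)F_l\}\le\tau^{-1}\sum_{j>k_l}\lambda_j+4k_l\delta_l\le t_l .$$

Moreover $P_lW_KP_l\preceq F_l$, because $P_lA_K^{-1}P_l\succeq A_l^{-1}$. Thus $W_K$ is feasible and (15) holds, with $H=\hat W-W_K$.

Now let $Q_l=P_l-P_{l/2}$ for all dyadic $l\le K$, with $P_{1/2}=0$. Since $H=\sum_l(P_lHQ_l+Q_lHP_{l/2})$,

$$|\operatorname{tr}(HG)|\le2\tau\sum_l\delta_l\|P_lHQ_l\|_1 .$$

Separate the parts that involve $\Pi_l$, which have rank at most $k_l$. Bound the remainder by positivity, using (7) and (22). With $\varepsilon=dK/n$ as before, this gives

$$\begin{aligned}\|P_lHQ_l\|_1&\lesssim k_l^{1/2}\|H\|_2+\min\{t_l,(t_l\varepsilon)^{1/2}v^{-\alpha}\}\\&\lesssim k_l^{1/2}\|H\|_2+k_l\delta_l+(d\varepsilon)^{1/2}v^{\eta\gamma-\alpha}.\end{aligned}$$

Substituting $\delta_l=\Lambda(\varepsilon v/d)^{1/2}$ yields

$$|\operatorname{tr}(HG)|\lesssim\tau\sum_v\big(\Lambda\varepsilon^{1/2}v^{(1-\gamma)/2}\|H\|_2+\Lambda^2\varepsilon v^{1-\gamma}+\Lambda\varepsilon v^{\eta\gamma+1/2-\alpha}\big).$$

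All exponents of $v$ are positive, because $\eta\gamma\ge\alpha\gamma>\alpha-\frac12$. Inequalities (15) and (16), with step 1 of Section 6.2, therefore give $ED(\hat W)\lesssim\Lambda^2K^{-2\alpha}$. This proves the claim in model (4).

In model (1), the argument of Section 6.4 uses only $\hat W\in\mathcal W$ and $\operatorname{tr}\hat W\lesssim d$, so it applies unchanged. ∎
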